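\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Proof Of The Welfare Loss From Incremental White-Space Under Monopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opening a small unlicensed band next to a licensed monopolist can lower social welfare. Subramanian, Honig and Berry gave a formula for the marginal change in welfare, and sufficient conditions for it to be negative, when users are homogeneous, demand is smooth, concave and decreasing, and latencies are smooth, convex, increasing and zero at zero load. We give a short proof in the same model, using one first-order condition, the mean value theorem and one tangent-line inequality. The proof shows that the marginal change is always strictly negative in this model, so the sufficient conditions can be dropped. It also corrects the formula. As printed, the formula holds exactly when the second derivative of the licensed latency vanishes at the monopoly load, and otherwise it lacks one term.
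\end{abstract}

\section{Introduction}\label{sec:intro}

A regulator with new spectrum can license it or leave it open to all as white-space. Open access gives users a free alternative to the incumbent, but the free band becomes congested and the incumbent changes her price in response. Whether society gains depends on the balance of these effects.

Nguyen, Zhou, Berry, Honig and Vohra~\cite{NZBHV2011,NZBHV2016} showed that welfare can fall. For box demand and linear latencies they found a range of unlicensed bandwidths over which it decreases, and~\cite{NZBHV2016} extends this to some nonlinear latencies. Subramanian, Honig and Berry~\cite[Theorem~1]{SHB2013} treated smooth concave demand and smooth convex latencies. Their theorem gives the derivative of total welfare at zero white-space, and says that it is negative if a certain inequality holds or if the latencies are linear. Later studies consider other forms of competition, such as quantity competition with an intermittent band~\cite{BHNSV2020} and bundled service~\cite{WangBerry2018}. The only proof of the theorem that we know is the original one, which expands the equilibrium to second order in several infinitesimals.

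The aim of this note is to prove that theorem by a shorter route, under the same assumptions. Users of white-space pay their whole delivered price in congestion, so to first order welfare changes only through the monopolist's traffic. Her first-order condition and the mean value theorem give the change in that traffic, and convexity of the white-space latency gives its sign. The link between welfare and the output of a firm that prices above marginal cost is familiar from the business-stealing effect of Mankiw and Whinston~\cite{MW1986} and from Lahiri and Ono~\cite{LO1988}. The statement we obtain differs from the original in two ways. Negativity needs no side condition. The formula also acquires a term in the second derivative of the licensed latency, and we show by example that it is false without this term.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:results} states the results. Section~\ref{sec:discuss} compares the two proofs, and Section~\ref{sec:conc} concludes. The proofs are in the appendices and use only one-variable calculus.

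\section{Model}\label{sec:model}

The model is that of~\cite{SHB2013}, an instance of price competition with congestion~\cite{AO2007}. A monopolist holds bandwidth $C>0$, charges a price $p$ and serves a mass $q_m$ of users. White-space of bandwidth $W\ge0$ is free of charge and serves a mass $q_w$. The inverse demand $P$ maps $[0,q_{\max}]$ onto $[0,p_{\max}]$ and is concave and strictly decreasing. The latencies $l_m$ and $l_w$ are convex and strictly increasing on $[0,\infty)$, and vanish at $0$. All three functions are twice continuously differentiable. It follows that $P'(q)<0$ for $q>0$, that $l_w$ maps $[0,\infty)$ onto itself, and that
\begin{align}\label{eq:tangent}
0<l_w(u)\le u\,l_w'(u)\qquad\text{for }u>0 .
\end{align}

Write $x=q_m+q_w\le q_{\max}$ for the total demand. A user (Wardrop~\cite{Wardrop1952}) equilibrium is a non-negative triple $(p,q_m,q_w)$ with equal delivered prices,
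\begin{align}\label{eq:wardrop}
p+l_m\left(\frac{q_m}{C}\right)=l_w\left(\frac{q_w}{W}\right)=P(x).
\end{align}
When $W=0$, we set $q_w=0$ and omit the middle term. As in~\cite{SHB2013}, we disregard prices too high to satisfy~\eqref{eq:wardrop}, since they attract no users. The monopolist maximizes her revenue $pq_m$ over user equilibria.

Let $c(q)=q\,l_m(q/C)$ be the total latency cost in the licensed band. Then $c'(0)=0$, $c'(q)>0$ for $q>0$, and
\begin{align}\label{eq:cpp}
c''(q)=\frac{2}{C}\,l_m'\left(\frac qC\right)+\frac{q}{C^2}\,l_m''\left(\frac qC\right)\ge0 .
\end{align}
By~\eqref{eq:wardrop}, the revenue is $q_mP(x)-c(q_m)$. Total welfare, which is revenue plus consumer surplus, is
\begin{align}\label{eq:welfare}
T_{mw}=\int_0^xP(t)\,dt-c(q_m)-q_wP(x).
\end{align}

\section{Equilibria with incremental white-space}\label{sec:results}

Consider first the market without white-space. Revenue and welfare at traffic $q$ are
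\begin{align*}
R_m(q)=qP(q)-c(q),\quad T_m(q)=\int_0^qP(t)\,dt-c(q).
\end{align*}
We record the standard facts about this case (compare~\cite[Proposition~1]{SHB2013}).

\begin{prop}\label{prop:M}
We have $R_m''<0$ on $(0,q_{\max}]$. The monopoly traffic $q_m^*$ is the unique zero of $R_m'$, lies in $(0,q_{\max})$, and satisfies
\begin{align}\label{eq:markup}
T_m'(q_m^*)=P(q_m^*)-c'(q_m^*)=-q_m^*P'(q_m^*).
\end{align}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{sec:monopoly}.
\end{IEEEproof}

We now add white-space. The derivative below is a right derivative, since $W\ge0$.

\begin{thm}\label{thm:MW}
In the model of Section~\ref{sec:model}, a revenue maximizing equilibrium exists for every $W\ge0$. Choose any one for each $W$, and let $T_{mw}(W)$ be its total welfare. Define $\hat q_w=l_w^{-1}(P(q_m^*))$ and
\begin{align*}
N=\left(\hat q_w+q_m^*\frac{P'(q_m^*)}{l_w'(\hat q_w)}\right)P'(q_m^*)+q_m^*\hat q_wP''(q_m^*).
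\end{align*}
Then
\begin{align}\label{eq:main}
\frac{\partial T_{mw}}{\partial W}\Big|_{W=0}=\frac{N}{R_m''(q_m^*)}\,q_m^*P'(q_m^*),
\end{align}
where
\begin{align}\label{eq:denominator}
\begin{split}
\frac{R_m''(q_m^*)}{2}&=P'(q_m^*)-\frac{l_m'(q_m^*/C)}{C}+q_m^*\frac{P''(q_m^*)}{2}\\
&\qquad-q_m^*\frac{l_m''(q_m^*/C)}{2C^2}.
\end{split}
\end{align}
Moreover, the inequality
\begin{align}\label{eq:side}
\hat q_w+q_m^*\frac{P'(q_m^*)}{l_w'(\hat q_w)}>0
\end{align}
always holds, and the derivative~\eqref{eq:main} is strictly negative.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{sec:monopolyplus}.
\end{IEEEproof}

For $P(q)=p_{\max}(1-q)$ and $l_m(y)=l_w(y)=y$, we have $q_m^*=Cp_{\max}/(2+2Cp_{\max})$, $N=-2p_{\max}q_m^*/C$ and $R_m''=-2(p_{\max}+1/C)$. Hence
\begin{align*}
\frac{\partial T_{mw}}{\partial W}\Big|_{W=0}=-\frac{p_{\max}^2}{4}\frac{C^2p_{\max}^2}{(1+Cp_{\max})^3},
\end{align*}
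in agreement with the closed form in~\cite{SHB2013}.

Theorem~1 of~\cite{SHB2013} asserts negativity when the left side of~\eqref{eq:side} is non-negative or the latencies are linear. Both cases are covered above. Its formula is~\eqref{eq:main} with the last term of~\eqref{eq:denominator} left out. Since~\eqref{eq:main} is non-zero, the two formulas agree if and only if $l_m''(q_m^*/C)=0$, and otherwise the printed one overstates the loss. The next example confirms this independently of Theorem~\ref{thm:MW}.

\begin{prop}\label{prop:example}
Let $P(q)=1-q$, $C=1$, $l_m(y)=y^2$ and $l_w(y)=y$. The derivative of total welfare at $W=0$ is $-1/36$. This is the value of~\eqref{eq:main}, whereas the formula printed in~\cite[Theorem~1]{SHB2013} gives $-1/30$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{sec:example}.
\end{IEEEproof}

\section{Discussion}\label{sec:discuss}

The proof in~\cite[Appendix~B]{SHB2013} perturbs the price and both demands to second order, eliminates two of the perturbations, and maximizes the resulting quadratic approximation of revenue. It then expands consumer surplus, treats the sign for linear latencies separately, and returns to the expansion to cover nonlinear $l_w$. The term in $l_m''$ is present in the initial expansion but is lost in the expression for the price perturbation.

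Here the first-order condition is written exactly, and a single identity, \eqref{eq:key} below, takes the place of the expansions. It gives the rate at which the monopolist's traffic changes. It also shows that the optimum tends to the monopoly point as $W\to0$, which the original argument assumes. Neither uniqueness nor smoothness of the optimum for $W>0$ is needed, and there are no cases.

The quantity $\hat q_w$ and the reduction to one degree of freedom come from~\cite{SHB2013}. So does the use of the monopoly first-order condition to obtain~\eqref{eq:side} for linear latencies. Inequality~\eqref{eq:tangent} extends that step to all convex latencies.

Theorem~\ref{thm:MW} is a local statement about small $W$. It does not cover several licensed providers, or box demand, which violates the assumptions on $P$ and for which welfare is initially constant~\cite{NZBHV2016}.

\section{Conclusions}\label{sec:conc}

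Under the assumptions of Section~\ref{sec:model}, a sufficiently small amount of white-space strictly lowers total welfare in a monopoly market. The marginal loss is the monopolist's margin over marginal latency cost, $-q_m^*P'(q_m^*)$, times the rate $N/R_m''(q_m^*)$ at which she sheds traffic.

\appendices

\section{Monopoly case}\label{sec:monopoly}

For $q>0$ we have $R_m''=2P'+qP''-c''<0$. Also $R_m'=P+qP'-c'$ is positive at $0$ and negative at $q_{\max}$. So $R_m'$ has a unique zero $q_m^*$, which is interior and maximizes $R_m$. Its price is positive because $R_m(q_m^*)>R_m(0)=0$. The equation $R_m'(q_m^*)=0$ is~\eqref{eq:markup}.

\section{Monopoly with incremental white-space}\label{sec:monopolyplus}

\emph{The first-order condition.} Fix $W>0$, and write $q=q_m$ and $u=q_w/W$. By~\eqref{eq:wardrop}, the total demand $x$ determines the equilibrium through
\begin{align*}
u=l_w^{-1}(P(x)),\quad q=x-Wu,\quad p=P(x)-l_m(q/C).
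\end{align*}
The feasible $x\in[0,q_{\max}]$ are those with $q\ge0$ and $p\ge0$. They form a compact set, so the revenue has a maximizer. As $x$ goes from $0$ to $q_{\max}$, $q$ increases from a negative value to $q_{\max}$, and just after it crosses zero both $q$ and $p$ are positive. Hence every maximizer has $p,q>0$. It therefore has $0<x<q_{\max}$ and $u>0$, and is interior to the feasible set. Differentiating the revenue $qP(x)-c(q)$ in $x$ gives
\begin{align}\label{eq:foc}
qP'(x)+\big(P(x)-c'(q)\big)\left(1-W\frac{P'(x)}{l_w'(u)}\right)=0 .
\end{align}
Put $\theta=(P(x)-c'(q))/l_w'(u)$. Since $P'(x)<0$, \eqref{eq:foc} forces $\theta>0$. By~\eqref{eq:tangent},
\begin{align}\label{eq:theta}
\theta<\frac{P(x)}{l_w'(u)}=\frac{l_w(u)}{l_w'(u)}\le u .
\end{align}

\emph{The change in traffic.} Equation~\eqref{eq:foc} says that
\begin{align*}
P(x)+qP'(x)-c'(q)=W\theta P'(x).
\end{align*}
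Replacing $x$ by $q$ on the left gives $R_m'(q)$. So the mean value theorem for $t\mapsto P(t)+qP'(t)$ on $[q,x]$, an interval of length $Wu$, yields $\xi\in(q,x)$ with
\begin{align}\label{eq:key}
R_m'(q)=-W\Big[u\big(P'(\xi)+qP''(\xi)\big)-\theta P'(x)\Big].
\end{align}
Let $W\to0$. The bracket is bounded, as $0<\theta<u\le l_w^{-1}(p_{\max})$. Thus $R_m'(q)\to0$, and since $R_m'$ is strictly decreasing, $q\to q_m^*$. Then $x,\xi\to q_m^*$ and $u\to\hat q_w>0$, and by~\eqref{eq:markup},
\begin{align*}
\theta\to\theta^*:=\frac{P(q_m^*)-c'(q_m^*)}{l_w'(\hat q_w)}=-q_m^*\frac{P'(q_m^*)}{l_w'(\hat q_w)} .
\end{align*}
The bracket therefore tends to $N$. Since $R_m'(q)=(R_m''(q_m^*)+o(1))(q-q_m^*)$, we get
\begin{align}\label{eq:rate}
q-q_m^*=-\frac{N}{R_m''(q_m^*)}\,W+o(W).
\end{align}

\emph{The change in welfare.} By~\eqref{eq:welfare} and $x-q=O(W)$,
\begin{align*}
T_{mw}(W)&=T_m(q)+\int_q^x\big(P(t)-P(x)\big)\,dt\\
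&=T_m(q)+O(W^2).
\end{align*}
As $T_{mw}(0)=T_m(q_m^*)$, equations~\eqref{eq:markup} and~\eqref{eq:rate} give~\eqref{eq:main}. Equation~\eqref{eq:denominator} follows from~\eqref{eq:cpp}.

Finally, the chain~\eqref{eq:theta} applies equally at $x=q=q_m^*$ and $u=\hat q_w$. It gives $\theta^*<\hat q_w$, which is~\eqref{eq:side}. Hence $N<0$. Since $P'(q_m^*)$ and $R_m''(q_m^*)$ are also negative, so is~\eqref{eq:main}.

\section{Quadratic latency}\label{sec:example}

Write $q=q_m$. Solving~\eqref{eq:wardrop} gives $q_w=W(1-q)/(1+W)$, so the revenue is $q(1-q)/(1+W)-q^3$. This is strictly concave for $q\ge0$ and is maximized at
\begin{align*}
q(W)=\frac{1}{1+\sqrt{4+3W}},\quad q(0)=\frac13,\quad q'(0)=-\frac1{12}.
\end{align*}
The welfare~\eqref{eq:welfare} equals $q-q^2/2-q^3+q_w^2/2$. Its derivative at $W=0$ is $(1-\frac13-\frac13)(-\frac1{12})=-\frac1{36}$.

On the other hand, $\hat q_w=\frac23$, $N=-\frac13$, $q_m^*P'(q_m^*)=-\frac13$ and $R_m''(q_m^*)=-4$, so~\eqref{eq:main} equals $-\frac1{36}$. Omitting the last term of~\eqref{eq:denominator} replaces $-4$ by $-\frac{10}{3}$ and gives $-\frac1{30}$.

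\end{document}
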